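\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On sharp uncertainty relations for general norms, generalized
$q$-Gaussian distributions and characterizations of Euclidean norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the uncertainty principle on $\R^n$ when the position is measured with an
arbitrary norm and the momentum with the dual norm. To each state we associate a mixture
of states in Euclidean space, for which the norm of the position has the same law and the
norm of the momentum is stochastically smaller. Hence every Euclidean inequality between
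mean values of functions of these two norms, with a non-decreasing cost for the momentum,
holds for all norms with the same constant. For products of moments of any two positive
orders, and for Slepian's concentration problem, the Euclidean constant is optimal only
for the norms given by a scalar product. We obtain a remainder term for the concentration
problem, and for the moments when the order in momentum is at most two. We also prove a
radial Stam inequality for every norm. It extends to all norms two uncertainty relations
for escort distributions, one for $q>1/2$ and the other for $q\geq1$, whose Euclidean
extremal functions are generalized $q$-Gaussians.
\end{abstract}

\section{Introduction}

A wave function $\psi$ on $\R^n$ and its Fourier transform $\hat\psi$ cannot both be
well localized. This principle has many sharp forms \cite{FS}, among which are the
Weyl-Heisenberg inequality, the inequalities between moments of other orders, and the
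concentration bounds of Landau, Pollak and Slepian \cite{LP,Slepian}. In these
statements, the position $x$ and the momentum $\xi$ are measured with the Euclidean norm.
Yet $x$ and $\xi$ belong to dual spaces, and the Fourier transform involves only their
pairing. It is thus natural to measure $x$ with any norm $\|\cdot\|$, and $\xi$ with the
dual norm $\|\cdot\|_*$.

For Cram\'er-Rao inequalities this generality is well understood. Bercher \cite{Bercher}
proved generalized Cram\'er-Rao inequalities for an arbitrary norm, with generalized
$q$-Gaussians as extremal functions; see also \cite{LLYZ,CLYZ}. He deduced from them
uncertainty relations for escort distributions. In this last step the general norms are
lost: the relations are obtained for $\ell_p$ norms, and they are sharp only in the
Euclidean case. The obstacle is Stam's inequality \cite{Stam}, which bounds the Fisher
information of $|\psi|^2$ by the second moment of the momentum. It rests on the identity
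$\int|\nabla\psi|^2=4\pi^2E[|\xi|^2]$, and Parseval's identity for vector-valued
functions is special to Hilbert spaces, cf.\ \cite{Kwapien}. Even the inequality that one
needs is false. For $\psi(x)=e^{-|x_1|-|x_2|}$ on $\R^2$ and the $\ell_1$ norm,
\begin{equation}
\int\|\nabla\psi\|_1^2\dd x=4\;>\;2+\frac{8}{\pi^2}=4\pi^2E\left[\|\xi\|_1^2\right].
\label{eq:failure}
\end{equation}
For the same reason, the anisotropic and Finsler uncertainty principles stated in terms
of the gradient, e.g.\ \cite{LiXia,Wei}, are not statements about the law of the
momentum.

Two approaches do reach this law, both through the Blaschke-Santal\'o inequality for the
unit balls $K$ and $K^\circ$ of the two norms. The first starts from the entropic
relations that follow from Beckner's theorem \cite{Beckner}, as is done in \cite{Zozor}
for the Euclidean norm. It gives the right constant for two moments of order two, where
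the extremal functions are Gaussian, but not for general orders. The second starts from
the Donoho-Stark bound \cite{DS}, and was used by de Gosson \cite{dG1,dG2} for the
concentration on a convex body and its polar. It says nothing once the product of the two
volumes exceeds one.

The present paper shows that no loss is necessary. We now describe the results and the
way they are organized. In section \ref{sec:main}, we associate to any state $\psi$ a
mixture of states on the Euclidean space $(\R^n,|\cdot|)$, with position $y$ and momentum
$\eta$, such that for all $R>0$
\begin{equation}
\Pr\left(\|x\|>R\right)=\Pr\left(|y|>R\right),\qquad
\Pr\left(\|\xi\|_*>R\right)\geq\Pr\left(|\eta|>R\right).
\label{eq:intro-main}
\end{equation}
Equality for all $R$ is possible only if the norm comes from a scalar product, in which
case we call it Euclidean. It follows that for nonnegative $V$ and $W$, with $W$
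non-decreasing,
\begin{equation}
\inf_\psi\Big(E\left[V(\|x\|)\right]+E\left[W(\|\xi\|_*)\right]\Big)\geq
\inf_\psi\Big(E\left[V(|x|)\right]+E\left[W(|\xi|)\right]\Big).
\label{eq:intro-VW}
\end{equation}
Neither the Euclidean constant nor its extremal functions need to be known.

Special cases are discussed in subsection \ref{sub:consequences}. Let $B$ be the standard
unit ball, and let $\delta(K)$ be the distance, defined in (\ref{eq:delta}), from the
squared norm to the quadratic forms. For $a,b>0$, let $C_{a,b}(K)$ be the infimum of
$E[\|x\|^a]^{1/a}E[\|\xi\|_*^b]^{1/b}$. We show that $C_{a,b}(K)\geq C_{a,b}(B)$, with
equality only for Euclidean norms, and that
\begin{equation}
C_{a,b}(K)\geq C_{a,b}(B)+c\,\delta(K)^2\qquad\text{if }b\leq2 .
\end{equation}
Next, let $\Lambda_K(R)$ be the largest probability of $\|x\|\leq1$ among the states whose
momentum is confined to $\|\xi\|_*\leq R$. We show that for every $R>0$
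\begin{equation}
\Lambda_K(R)\leq\Lambda_B(R)-c\,\delta(K)^2 .
\end{equation}
In both cases the constant $c>0$ is independent of the norm. The number $\Lambda_B(R)$ is
Slepian's first eigenvalue, and the Blaschke-Santal\'o inequality for symmetric bodies is
the limit of $\Lambda_K(R)\leq\Lambda_B(R)$ as $R\to0$.

In section \ref{sec:stam} we come back to Stam's inequality. In spite of
(\ref{eq:failure}), its radial part holds for every norm:
\begin{equation}
\int\Big|\frac{x}{\|x\|}\cdot\nabla\psi(x)\Big|^2\dd x\leq4\pi^2E\left[\|\xi\|_*^2\right].
\label{eq:intro-stam}
\end{equation}
This is the only part that a Cram\'er-Rao argument uses. In section \ref{sec:escort} we
deduce that the two sharp escort relations of \cite[Corollary 4]{Bercher} hold for every
norm, the first for $q>1/2$ and the second for $q\geq1$.

All these results rest on an extension of functions from lines to the whole space, which
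is the subject of section \ref{sec:prelim}. For even band-limited functions this
extension goes back to Holt and Vaaler \cite{HV}. The idea of applying it along each line
through the origin of a normed space is due to Bianchi and Kelly \cite{BK}, who evaluate
the extension at the origin and so prove the Blaschke-Santal\'o inequality. Their paper
is the closest to ours. What we add is the extension of odd functions, which makes the
construction an isometry on all of $L^2(\R^n)$, the resulting comparison
(\ref{eq:intro-main}) for states that are not band-limited, and the analysis of its
defect.

\section{Preliminary results\label{sec:prelim}}

Throughout the paper $n\geq2$, $\|\cdot\|$ is a norm on $\R^n$, and
$\|\xi\|_*=\sup_{\|x\|\leq1}x\cdot\xi$. The Fourier transform is
$\hat\psi(\xi)=\int\psi(x)e^{-2\pi ix\cdot\xi}\dd x$. A state is a unit vector $\psi$ of
$L^2(\R^n)$. Expectations of functions of $x$ are taken with respect to $|\psi|^2$, and
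expectations of functions of $\xi$ with respect to $|\hat\psi|^2$.

Let $\Sigma$ be the unit sphere of $\|\cdot\|$. In the polar coordinates $x=ru$,
$u\in\Sigma$, we have
\begin{equation}
\mathrm{d}x=n\vol(K)\,r^{n-1}\dd r\dd\sigma(u),
\label{eq:polar}
\end{equation}
where $\sigma$ is a symmetric probability measure whose support is all of $\Sigma$. We set
\begin{equation}
\delta(K)=\min_Q\Big(\int_\Sigma|1-Q(u)|^2\dd\sigma(u)\Big)^{1/2},
\label{eq:delta}
\end{equation}
where $Q$ runs over the quadratic forms. Real and complex coefficients give the same
minimum. This quantity is invariant under invertible linear maps, it lies in $[0,1]$, and
it vanishes if and only if the norm is Euclidean.

If $f$ is a function on $\R$, with even part $f_0$ and odd part $f_1$, we define a
function on $\R^n$ by
\begin{equation}
Tf(y)=f_0(|y|)+\sqrt n\,\frac{y_1}{|y|}\,f_1(|y|).
\end{equation}
On each sphere centered at the origin, $\sqrt n\,y_1/|y|$ has mean zero and mean square
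one. Therefore, for any Borel function $V\geq0$,
\begin{equation}
\int_{\R^n}V(|y|)\,|Tf(y)|^2\dd y=\frac{n\vol(B)}2\int_\R V(|t|)\,|f(t)|^2|t|^{n-1}\dd t.
\label{eq:T}
\end{equation}
We denote by $\mathcal E_R$ the space of entire functions $f$ such that
$|f(t)|\leq Ce^{2\pi R|\im t|}$ on $\C$ for some $C$, and such that
$\int_\R|f|^2|t|^{n-1}\dd t<\infty$. For even $f$, the following lemma is in \cite{HV,BK}.

\begin{lem}\label{lem:T}
If $f\in\mathcal E_R$, then the Fourier transform of $Tf$ vanishes outside the ball $RB$.
\end{lem}

\begin{proof}
Write $f(t)=g_0(t^2)+t\,g_1(t^2)$ with $g_0$ and $g_1$ entire. Both $g_0(t^2)$ and
$g_1(t^2)$ are bounded by $C'e^{2\pi R|\im t|}$. The function $Tf$ is the restriction to
$\R^n$ of the entire function $g_0(z\cdot z)+\sqrt n\,z_1g_1(z\cdot z)$, where
$z\cdot z=\sum z_i^2$. If $t^2=z\cdot z$, then
\[
2(\im t)^2=|z\cdot z|-\re(z\cdot z)\leq|z|^2-|\re z|^2+|\im z|^2=2|\im z|^2 .
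\]
This entire function is thus bounded by $C''(1+|z|)e^{2\pi R|\im z|}$. By the
Paley-Wiener-Schwartz theorem \cite[Theorem 7.3.1]{Hormander}, an entire function with
such a bound has its spectrum in $RB$.
\end{proof}

We now apply $T$ along all the lines through the origin. For $\psi\in L^2(\R^n)$ and
$u\in\Sigma$, let $\psi^u(t)=\psi(tu)$ and
\begin{equation}
(L\psi)_u=\Big(\frac{\vol(K)}{\vol(B)}\Big)^{1/2}\,T\psi^u .
\label{eq:L}
\end{equation}
We regard $L\psi$ as a function of $(u,y)$, in the space
$\mathcal H=L^2(\Sigma\times\R^n,\mathrm{d}\sigma\dd y)$. In this space Fourier
transforms are taken in $y$ only, with dual variable $\eta$. Let $P_R$ be the orthogonal
projection that restricts $\hat\psi$ to $\{\|\xi\|_*\leq R\}$. Let $\Pi_R$ be the
orthogonal projection, in $L^2(\R^n)$ or in $\mathcal H$, that restricts the Fourier
transform to $\{|\eta|\leq R\}$.

\begin{lem}\label{lem:L}
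(a) For any $\psi\in L^2(\R^n)$ and any Borel function $V\geq0$,
\begin{equation}
\int_\Sigma\int V(|y|)\,|(L\psi)_u(y)|^2\dd y\dd\sigma(u)=\int V(\|x\|)\,|\psi(x)|^2\dd x .
\label{eq:position}
\end{equation}
In particular, $L$ is a linear isometry from $L^2(\R^n)$ into $\mathcal H$.

(b) If $P_R\chi=\chi$, then $\Pi_RL\chi=L\chi$.

(c) If $P_R\chi=\chi$, then for $\ell\in\{0,1\}$ and any integer $j\geq0$, the function
\[
u\mapsto\int\eta_1^\ell\,|\eta|^{2j}\,\widehat{(L\chi)_u}(\eta)\dd\eta
\]
agrees $\sigma$-almost everywhere with a homogeneous polynomial of degree $2j+\ell$,
possibly zero.
\end{lem}

\begin{proof}
Item (a) follows from (\ref{eq:polar}), (\ref{eq:T}) and the symmetry of $\sigma$.

For (b), we have $\chi(tu)=\int_{\|\xi\|_*\leq R}\hat\chi(\xi)e^{2\pi it\,u\cdot\xi}\dd\xi$,
where $\hat\chi$ is integrable. By the definition of the dual norm, $|u\cdot\xi|\leq R$ on
the domain of integration. Hence $\chi^u$ is entire and bounded by $Ce^{2\pi R|\im t|}$.
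By (a), it belongs to $\mathcal E_R$ for almost every $u$, and Lemma \ref{lem:T} applies.

For (c), expand the entire function $\chi$ as $\sum p_j$, with $p_j$ a homogeneous
polynomial of degree $j$. Then
\[
T\chi^u(y)=\sum_{j\geq0}\left(p_{2j}(u)+\sqrt n\,y_1\,p_{2j+1}(u)\right)|y|^{2j}.
\]
By (b) and Fourier inversion, the integral in (c) is a constant multiple of
$\partial_1^\ell\Delta^jT\chi^u(0)$, which is a constant multiple of $p_{2j+\ell}(u)$.
\end{proof}

The last lemma says that $L\chi$ can be close to a product of a function of $u$ and a
function of $y$ only if the norm is close to a Euclidean one. For $\phi\in L^2(\R^n)$, we
write
\begin{equation}
F_0(R)=\int_{|\eta|\leq R}\hat\phi(\eta)\dd\eta,\qquad
F_2(R)=\int_{|\eta|\leq R}|\eta|^2\hat\phi(\eta)\dd\eta,
\end{equation}
and we say that the radius $R$ is \emph{regular} for $\phi$ if $F_0(R)F_2(R)\neq0$. The
regular radii form an open set.

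\begin{lem}\label{lem:stab}
Let $R$ be regular for $\phi$, and let
$A(R)=\vol(RB)^{1/2}\max\{1/|F_0(R)|,\,R^2/|F_2(R)|\}$. If $P_R\chi=\chi$ and
$h\in L^2(\sigma)$, then
\begin{equation}
\delta(K)\,\|h\|_{L^2(\sigma)}\leq3A(R)\,\|L\chi-h\otimes\Pi_R\phi\|_{\mathcal H}.
\end{equation}
\end{lem}

\begin{proof}
Let $\epsilon=A(R)\|L\chi-h\otimes\Pi_R\phi\|_{\mathcal H}$. We integrate the Fourier
transform of $(L\chi)_u-h(u)\Pi_R\phi$ over $RB$, first against $1/F_0(R)$ and then
against $|\eta|^2/F_2(R)$. By Lemma \ref{lem:L} and the Cauchy-Schwarz inequality, we
obtain a constant $h_0$ and a quadratic form $Q$ such that
\[
\|h-h_0\|_{L^2(\sigma)}\leq\epsilon,\qquad\|h-Q\|_{L^2(\sigma)}\leq\epsilon .
\]
By (\ref{eq:delta}), $|h_0|\,\delta(K)\leq\|h_0-Q\|_{L^2(\sigma)}\leq2\epsilon$. The result
follows, since $\|h\|_{L^2(\sigma)}\leq|h_0|+\epsilon$ and $\delta(K)\leq1$.
\end{proof}

\section{The comparison with the Euclidean norm\label{sec:main}}

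We first prove the comparison (\ref{eq:intro-main}) with its case of equality, and then a
quantitative form. Afterwards we treat general radial costs, moments, and the
concentration problem.

\subsection{The main inequality}

If $\psi$ is a state and $\Psi=L\psi$, the family $(\Psi_u)_{u\in\Sigma}$ describes a
mixture of states on $\R^n$. Its position and momentum have the densities
$\int|\Psi_u(y)|^2\dd\sigma(u)$ and $\int|\hat\Psi_u(\eta)|^2\dd\sigma(u)$.

\begin{thm}\label{thm:main}
Let $\|\cdot\|$ be any norm on $\R^n$, let $\psi$ be a state, and let $\Psi=L\psi$. The
law of $|y|$ in this mixture is the law of $\|x\|$ in the state $\psi$, and for all $R>0$
\begin{equation}
\int_{\|\xi\|_*>R}|\hat\psi(\xi)|^2\dd\xi
=\int_\Sigma\int_{|\eta|>R}|\hat\Psi_u(\eta)|^2\dd\eta\dd\sigma(u)+d(R)^2,
\label{eq:main}
\end{equation}
where $d(R)=\|\Pi_RL\psi-LP_R\psi\|_{\mathcal H}$. If $d(R)=0$ for almost every $R$, then
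the norm is Euclidean.
\end{thm}

\begin{proof}
The first assertion is (\ref{eq:position}). By Lemma \ref{lem:L}(b) we have
$\Pi_RLP_R=LP_R$. Since $L$ is an isometry,
\[
\langle\Pi_RL\psi,LP_R\psi\rangle=\langle L\psi,LP_R\psi\rangle=\|P_R\psi\|_{L^2}^2 .
\]
Expanding the square, we get $d(R)^2=\|\Pi_RL\psi\|_{\mathcal H}^2-\|P_R\psi\|_{L^2}^2$.
This is (\ref{eq:main}), because $\psi$ and $L\psi$ both have norm one.

Assume now that $\Pi_RL\psi=LP_R\psi$ for almost every $R$. The Fourier transform
preserves the radial functions, and also the products of $y_1$ with a radial function
\cite[Chapter IV]{SW}. Thus $\hat\Psi_u(\eta)=G_u(|\eta|)+\eta_1H_u(|\eta|)$. For $m$ of
class $C^1$ with compact support in $(0,\infty)$ and $\ell\in\{0,1\}$, consider
\[
p(u)=\int\eta_1^\ell\,m(|\eta|)\,\hat\Psi_u(\eta)\dd\eta .
\]
If $p$ vanished almost everywhere for both values of $\ell$ and for a countable dense
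family of functions $m$, then $G_u$ and $H_u$ would vanish for almost every $u$. As
$\Psi\neq0$, we can fix $m$ and $\ell$ for which $p$ is not almost everywhere zero.

For $j=0,1,2$, let $m_j(s)=s^{-2j}m(s)$ and
$\chi_j=-\int_0^\infty m_j'(R)\,P_R\psi\dd R$. This function has a bounded spectrum. By our
assumption, $L\chi_j=-\int_0^\infty m_j'(R)\,\Pi_R\Psi\dd R$, whose Fourier transform is
$m_j(|\eta|)\hat\Psi_u(\eta)$. Consequently
\[
p(u)=\int\eta_1^\ell\,|\eta|^{2j}\,\widehat{(L\chi_j)_u}(\eta)\dd\eta,\qquad j=0,1,2 .
\]
By Lemma \ref{lem:L}(c), $p$ agrees almost everywhere with three nonzero homogeneous
polynomials $S_0$, $S_1$, $S_2$, of degrees $\ell$, $\ell+2$, $\ell+4$. These agree on all
of $\Sigma$, because $\sigma$ has full support. By homogeneity,
\[
S_1(x)=\|x\|^2S_0(x),\qquad S_2(x)=\|x\|^4S_0(x),
\]
so that $S_1^2=S_0S_2$. The polynomial $S_0$ is a constant or a linear form, and therefore
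it divides $S_1$. Hence $\|x\|^2$ is a quadratic form.
\end{proof}

If the Euclidean problem has a single extremal function and a spectral gap, the case of
equality can be made quantitative.

\begin{thm}\label{thm:stab}
Let $V\geq0$ be a Borel function, and let $W(s)=w((0,s))$, where $w$ is a measure on
$(0,\infty)$ which is finite on bounded sets. Assume that there are a state $\phi$ and
numbers $e\geq0$, $g>0$ such that, for all $\varphi\in L^2(\R^n)$,
\begin{equation}
\int V(|y|)|\varphi|^2\dd y+\int W(|\eta|)|\hat\varphi|^2\dd\eta
\geq e\|\varphi\|_{L^2}^2+g\|\varphi-\langle\varphi,\phi\rangle\phi\|_{L^2}^2 .
\label{eq:gap}
\end{equation}
Assume also that the set of regular radii of $\phi$ has positive $w$-measure. Then there
is $c>0$ such that, for every norm and every state,
\begin{equation}
E\left[V(\|x\|)\right]+E\left[W(\|\xi\|_*)\right]\geq e+c\,\delta(K)^2 .
\label{eq:stab}
\end{equation}
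\end{thm}

\begin{proof}
Integrating (\ref{eq:main}) with respect to $w$ gives
\begin{equation}
E\left[W(\|\xi\|_*)\right]=\int_\Sigma\int W(|\eta|)|\hat\Psi_u|^2\dd\eta\dd\sigma(u)
+\int_0^\infty d(R)^2\dd w(R).
\label{eq:defect}
\end{equation}
Let $e+D$ be the left side of (\ref{eq:stab}), which we may assume finite. Write
$\Psi_u=h(u)\phi+\rho_u$, with $\rho_u$ orthogonal to $\phi$. We apply (\ref{eq:gap}) to
each $\Psi_u$ and integrate. By (\ref{eq:position}) and (\ref{eq:defect}),
\[
D\geq g\|\rho\|_{\mathcal H}^2+\int_0^\infty d(R)^2\dd w(R).
\]
Fix a compact set $J$ of regular radii with $w(J)>0$, and let $A$ be the maximum of $A(R)$
on $J$. These choices do not involve the norm. There is $R\in J$ with
$d(R)^2\leq D/w(J)$, and for this radius
\[
\|LP_R\psi-h\otimes\Pi_R\phi\|_{\mathcal H}\leq d(R)+\|\rho\|_{\mathcal H}.
\]
We now use Lemma \ref{lem:stab} with $\chi=P_R\psi$, together with
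$1\leq\|h\|_{L^2(\sigma)}+\|\rho\|_{\mathcal H}$ and $\delta(K)\leq1$. This yields
\[
\delta(K)\leq3A\,d(R)+(3A+1)\|\rho\|_{\mathcal H}
\leq\Big(\frac{3A}{\sqrt{w(J)}}+\frac{3A+1}{\sqrt g}\Big)\sqrt D,
\]
which is (\ref{eq:stab}).
\end{proof}

\subsection{Consequences of the comparison\label{sub:consequences}}

\subsubsection{Case of general radial costs}

The first consequence contains (\ref{eq:intro-VW}), and allows a function of the position
on each side.

\begin{cor}\label{cor:transfer}
Let $V_1$, $V_2$ and $W$ be Borel functions from $[0,\infty)$ to $[0,\infty]$, with $W$
non-decreasing. If the inequality
\begin{equation}
E\left[V_1(\|x\|)\right]+E\left[W(\|\xi\|_*)\right]\geq E\left[V_2(\|x\|)\right]
\end{equation}
holds for all states when $\|\cdot\|=|\cdot|$, then it holds for all states and all norms.
\end{cor}

\begin{proof}
By homogeneity, the Euclidean inequality holds for each $\Psi_u$, and we integrate it with
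respect to $\sigma$. The terms in $V_1$ and $V_2$ are given by (\ref{eq:position}). By
(\ref{eq:main}), $\|\xi\|_*$ is stochastically larger than $|\eta|$, so that the term in
$W$ is at most $E[W(\|\xi\|_*)]$.
\end{proof}

Here are two examples with explicit constants. The first Dirichlet eigenvalue of $B$ is
$j_{n/2-1}^2$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$.
The ground state of the hydrogen atom gives $-\Delta+t^2\geq(n-1)t/|x|$ for all $t>0$.
Corollary \ref{cor:transfer} then shows that, for every norm,
\[
E\left[\|\xi\|_*^2\right]^{1/2}\geq\frac{j_{n/2-1}}{2\pi}\quad\text{if $\psi$ vanishes outside $K$},
\qquad
E\left[\|\xi\|_*^2\right]^{1/2}\geq\frac{n-1}{4\pi}E\left[\|x\|^{-1}\right]\quad\text{for all $\psi$}.
\]

\subsubsection{Case of two moments}

For $a,b>0$, we consider the best constant
\begin{equation}
C_{a,b}(K)=\inf_\psi E\left[\|x\|^a\right]^{1/a}E\left[\|\xi\|_*^b\right]^{1/b}.
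\end{equation}

\begin{cor}\label{cor:moments}
For all $a,b>0$ we have $C_{a,b}(K)\geq C_{a,b}(B)$, with equality if and only if the norm
is Euclidean. If $b\leq2$, there is $c=c(n,a,b)>0$ such that
\begin{equation}
C_{a,b}(K)\geq C_{a,b}(B)+c\,\delta(K)^2 .
\label{eq:moments}
\end{equation}
\end{cor}

\begin{proof}
Let $e(K)$ be the infimum of $E[\|x\|^a]+E[\|\xi\|_*^b]$. Optimizing over the dilations of
$\psi$ shows that $e(K)=\kappa\,C_{a,b}(K)^{ab/(a+b)}$, where $\kappa>0$ depends only on
$a$ and $b$. It is therefore enough to prove the statements for $e(K)$.

Corollary \ref{cor:transfer} gives $e(K)\geq e(B)$, and a linear change of variables gives
equality for Euclidean norms. The states for which the sum of the two moments is at most
a given number form a compact subset of $L^2$, by Rellich's criterion
\cite[Theorem XIII.65]{RS}. Hence $e(K)$ is attained and positive. If $e(K)=e(B)$, then
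(\ref{eq:defect}) with $\mathrm{d}w=bR^{b-1}\dd R$ shows that a minimizer has $d(R)=0$ for
almost every $R$. By Theorem \ref{thm:main}, the norm is Euclidean.

Let now $b\leq2$. We check the assumptions of Theorem \ref{thm:stab}. By compactness, the
Euclidean problem has a discrete spectrum. Its ground state $\phi$ is unique up to a
factor, and can be taken nonnegative. For $b=2$ this is \cite[Theorem XIII.47]{RS}. For
$b<2$ the momentum term is a positive multiple of
$\iint|\varphi(y)-\varphi(y')|^2|y-y'|^{-n-b}\dd y\dd y'$. It decreases strictly when a
real $\varphi$ that changes sign is replaced by $|\varphi|$. Thus all real ground states
have a constant sign, which is impossible in a space of dimension two. In both cases
$\phi$ is radial and (\ref{eq:gap}) holds with $e=e(B)$.

It remains to find a regular radius. Since $\hat\phi$ is radial and nonzero, the open set
$\{F_0\neq0\}$ is not empty. Suppose that $F_2$ vanishes on one of its components. Since
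$\mathrm{d}F_2=R^2\dd F_0$, the function $F_0$ is constant on this component. This is
impossible, because $F_0$ tends to zero at its left end. The regular radii thus form a
nonempty open set, which has positive $w$-measure.
\end{proof}

The exponent $2$ in (\ref{eq:moments}) cannot be lowered. Indeed, let
$\|x\|=|x|(1+\epsilon Y(x/|x|))$, where $Y$ is a nonzero real spherical harmonic of degree
four and $\epsilon$ is small. Then $\|\xi\|_*=|\xi|(1-\epsilon Y(\xi/|\xi|)+O(\epsilon^2))$.
As $Y$ has mean zero, the radial state $\phi$ gives
$C_{a,b}(K)\leq C_{a,b}(B)+O(\epsilon^2)$. As $Y$ is orthogonal to the quadratic forms,
$\delta(K)$ is of order $\epsilon$.

\subsubsection{Case of the concentration on a convex body and its polar}

For $R>0$, we consider
\begin{equation}
\Lambda_K(R)=\sup\Big\{\int_K|\psi|^2\dd x:\ \psi\text{ is a state and }P_R\psi=\psi\Big\}.
\end{equation}
This is the largest eigenvalue of a compact operator. It governs the concentration of all
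states, since the argument of Landau and Pollak \cite{LP} for two projections gives the
sharp bound
\[
\Pr(\|x\|\leq1)+\Pr(\|\xi\|_*\leq R)\leq1+\sqrt{\Lambda_K(R)} .
\]
The Donoho-Stark and Blaschke-Santal\'o inequalities give $\Lambda_K(R)\leq R^n\vol(B)^2$.
The best bound valid for all norms is the following.

\begin{cor}\label{cor:slepian}
For every $R>0$ there is $c=c(n,R)>0$ such that, for every norm,
\begin{equation}
\Lambda_K(R)\leq\Lambda_B(R)-c\,\delta(K)^2 .
\label{eq:slepian}
\end{equation}
In particular, among origin-symmetric convex bodies, the ellipsoids are the only
maximizers of $\Lambda_K(R)$.
\end{cor}

\begin{proof}
Write $\Lambda=\Lambda_B(R)$. We first show that this eigenvalue is simple, and that $R$
is regular for its eigenfunction. We use the classical device of moving the zeros of an
entire function. By (\ref{eq:T}) and Lemma \ref{lem:T}, the Hermitian form
\[
\mathcal Q(f)=\Lambda\int_\R|f|^2|t|^{n-1}\dd t-\int_{-1}^1|f|^2|t|^{n-1}\dd t
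\]
is nonnegative on $\mathcal E_R$. Its zeros therefore form a linear space $\mathcal N$. If
$\phi$ is a Euclidean maximizer, polar coordinates show that its restriction to almost
every line through the origin belongs to $\mathcal N$.

Let $f\in\mathcal N$ be nonzero. If $f(0)=0$, then $f(t)/t$ belongs to $\mathcal E_R$ and
has strictly more mass than $f$ in $[-1,1]$ and strictly less outside. This contradicts
$\mathcal Q\geq0$. Evaluation at the origin is thus injective on $\mathcal N$, so that
$\mathcal N$ is spanned by one function $f$, with $f(0)=1$. This function is even, because
$f(-t)$ also belongs to $\mathcal N$. Its zeros are real: for a non-real zero $\zeta$, the
function $f(t)(t-\bar\zeta)/(t-\zeta)$ would belong to $\mathcal N$ without being
proportional to $f$. Hadamard's theorem gives $f(t)=\prod(1-t^2/t_j^2)$ with real $t_j$,
and the product is not empty since $f$ is not constant. Hence $f''(0)<0$. We conclude that
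every maximizer has the form $\phi(y)=\phi(0)f(|y|)$. Thus $\Lambda$ is simple, and
$F_0(R)=\phi(0)$ and $F_2(R)=-\Delta\phi(0)/4\pi^2$ are both nonzero.

Let $\Lambda'<\Lambda$ be the second Euclidean eigenvalue, and let $\psi$ be a state with
$P_R\psi=\psi$. Write $(L\psi)_u=h(u)\phi+\rho_u$, with $\rho_u$ orthogonal to $\phi$. By
Lemma \ref{lem:L}(a) and (b),
\[
\int_K|\psi|^2\dd x\leq\Lambda\|h\|_{L^2(\sigma)}^2+\Lambda'\|\rho\|_{\mathcal H}^2
=\Lambda-(\Lambda-\Lambda')\|\rho\|_{\mathcal H}^2 .
\]
As in the proof of Theorem \ref{thm:stab}, Lemma \ref{lem:stab} gives
$\delta(K)\leq(3A(R)+1)\|\rho\|_{\mathcal H}$, and (\ref{eq:slepian}) follows. For an
ellipsoid, a linear change of variables gives $\Lambda_K(R)=\Lambda$.
\end{proof}

Two known geometric inequalities appear as limits. The number $R^{-n}\Lambda_K(R)$ is the
squared norm of the operator from $L^2(K^\circ)$ to $L^2(K)$ with kernel
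$e^{2\pi iRx\cdot\xi}$. It tends to $\vol(K)\vol(K^\circ)$ as $R\to0$, and we recover the
Blaschke-Santal\'o inequality; in this limit our argument is that of \cite{BK}. Moreover,
$L$ maps odd functions to odd functions, so the comparison also holds for the suprema over
odd states. There the leading term of the kernel is $2\pi iR\,x\cdot\xi$. With
$I_K=\int_Kxx^{\mathsf T}\dd x$, we find that the largest eigenvalue of $I_KI_{K^\circ}$
is maximal for the ball. This is the inequality by which B\"or\"oczky, Patsalos and
Saroglou recently proved a conjecture of Ball \cite[Theorem 1.3]{BPS}.

\section{A Stam inequality for general norms\label{sec:stam}}

The isometry $L$ acts along rays, and so it also preserves the radial derivative
\[
\partial_r\psi(x)=\frac x{\|x\|}\cdot\nabla\psi(x).
\]
This gives the substitute for Parseval's identity announced in (\ref{eq:intro-stam}).

\begin{thm}\label{thm:stam}
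For every norm and every state $\psi$ with $E[\|\xi\|_*^2]<\infty$,
\begin{equation}
\int|\partial_r\psi|^2\dd x\leq4\pi^2E\left[\|\xi\|_*^2\right].
\label{eq:stam}
\end{equation}
If equality holds for some state, then the norm is Euclidean.
\end{thm}

\begin{proof}
The assumption means that $\psi$ belongs to the Sobolev space $H^1(\R^n)$. We use
(\ref{eq:defect}) with $W(s)=4\pi^2s^2$, and Parseval's identity for each $\Psi_u$:
\begin{equation}
4\pi^2E\left[\|\xi\|_*^2\right]=\int_\Sigma\int|\nabla\Psi_u|^2\dd y\dd\sigma(u)
+8\pi^2\int_0^\infty d(R)^2R\dd R .
\label{eq:dirichlet}
\end{equation}
Suppose first that $\psi$ is smooth with compact support. For $r>0$ we have
$\partial_r\psi(\pm ru)=\frac{\mathrm d}{\mathrm dr}\psi(\pm ru)$, and the factor
$y_1/|y|$ is constant along rays. The definition (\ref{eq:L}) then gives
\[
\frac y{|y|}\cdot\nabla\Psi_u(y)=(L\partial_r\psi)_u(y).
\]
Both sides are bounded linear maps from $H^1(\R^n)$ to $\mathcal H$, the left side by
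(\ref{eq:dirichlet}). The identity thus extends to all $\psi\in H^1(\R^n)$. Since $L$ is
an isometry, the first term on the right of (\ref{eq:dirichlet}) is at least
$\int|\partial_r\psi|^2\dd x$. This proves (\ref{eq:stam}). In case of equality the second
term vanishes, and Theorem \ref{thm:main} applies.
\end{proof}

No norm other than a majorant of $\|\cdot\|_*$ can be used on the right of
(\ref{eq:stam}). To see this, fix $v\neq0$ and $u\in\Sigma$ with $u\cdot v=\|v\|_*$. Take
$\psi(x)=\varphi(x)e^{2\pi it\,v\cdot x}$, with $\varphi$ smooth and supported near $u$,
and let $t\to\infty$.

Theorem \ref{thm:stam} also gives the Robertson-Schr\"odinger inequality for every norm.
If both second moments are finite, then
$\int\bar\psi\,x\cdot\nabla\psi\dd x=-n/2+2\pi i\,\Gamma$, where $\Gamma$ is the mean
value of the symmetrized product of position and momentum. The Cauchy-Schwarz inequality
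and (\ref{eq:stam}) yield
\begin{equation}
E\left[\|x\|^2\right]E\left[\|\xi\|_*^2\right]\geq\frac{n^2}{16\pi^2}+\Gamma^2 .
\end{equation}

\section{Uncertainty relations for escort distributions\label{sec:escort}}

We finally turn to the relations of \cite{Bercher}, which are not linear in $|\psi|^2$.
For a state $\psi$ and $s>0$, let $M_s=\int|\psi|^{2s}\dd x$, and let $E_s$ be the
expectation with respect to the escort distribution $|\psi|^{2s}/M_s$. For $q>1/2$ we set
\[
k=\frac2{2q-1},\qquad\lambda=n(q-1)+1,
\]
so that $kq=1+k/2$. A generalized $q$-Gaussian is a probability density of the form
\[
G(x)\propto\left(1-(q-1)\gamma\|x\|^2\right)_+^{\frac1{q-1}},\qquad\gamma>0,
\]
with $G(x)\propto e^{-\gamma\|x\|^2}$ for $q=1$. We will use the moment-entropy inequality
for a general norm \cite{LYZ}, \cite[Lemma 3]{Bercher}. For $q>1$ it states that every
probability density $f$ with a finite second moment satisfies
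\begin{equation}
\int f^q\dd x\,\Big(\int\|x\|^2f\dd x\Big)^{\frac{\lambda-1}2}\geq
Z_q:=\int G^q\dd x\,\Big(\int\|x\|^2G\dd x\Big)^{\frac{\lambda-1}2},
\label{eq:ME}
\end{equation}
where $Z_q$ does not depend on $\gamma$. For $q=1$ both sides are equal to one.

\begin{thm}\label{thm:escort}
Let $\|\cdot\|$ be any norm and $q>1/2$. Let $\psi$ be a state for which $M_{k/2}$,
$E_{k/2}[\|x\|^2]$ and $E[\|\xi\|_*^2]$ are finite. Then
\begin{equation}
\frac{M_{k/2}^{1/2}}{M_{kq/2}}\;E_{k/2}\left[\|x\|^2\right]^{\frac12}
E\left[\|\xi\|_*^2\right]^{\frac12}\geq\frac n{2\pi kq}.
\label{eq:escort1}
\end{equation}
If $q\geq1$, we also have
\begin{equation}
M_{k/2}^{-\frac1{k\lambda}}\;E_{k/2}\left[\|x\|^2\right]^{\frac12}
E\left[\|\xi\|_*^2\right]^{\frac1{2\lambda}}\geq\Big(\frac{nZ_q}{2\pi kq}\Big)^{\frac1\lambda}.
\label{eq:escort2}
\end{equation}
Equality in either relation implies that the norm is Euclidean. Conversely, if the norm is
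Euclidean and $q>(n+2)/(n+4)$, then the states $\psi\propto G^{1/k}$ give equality in
(\ref{eq:escort1}), and also in (\ref{eq:escort2}) when $q\geq1$.
\end{thm}

\begin{proof}
We have $|\psi|\in H^1(\R^n)$ and $(1+\|x\|)|\psi|^{k/2}\in L^2(\R^n)$. Hence
$|\psi|^{kq}=|\psi|^{1+k/2}$ is integrable, its gradient is
$kq\,|\psi|^{k/2}\nabla|\psi|$, and $x\cdot\nabla|\psi|^{kq}$ is integrable. An
integration by parts and the Cauchy-Schwarz inequality give
\begin{equation}
n\int|\psi|^{kq}\dd x=-kq\int\|x\|\,|\psi|^{k/2}\,\partial_r|\psi|\dd x
\leq kq\Big(\int\|x\|^2|\psi|^k\dd x\Big)^{\frac12}\Big(\int|\partial_r\psi|^2\dd x\Big)^{\frac12}.
\label{eq:CR}
\end{equation}
This is the $q$-Cram\'er-Rao inequality of \cite{Bercher} for a location parameter, in
which we have kept the radial derivative instead of bounding it by the dual norm of the
gradient. Together with (\ref{eq:stam}), it gives (\ref{eq:escort1}).

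Let $f=|\psi|^k/M_{k/2}$. We have $\int f^q\dd x=M_{kq/2}/M_{k/2}^q$ and $q-1/2=1/k$, so
that (\ref{eq:escort1}) reads
\[
M_{k/2}^{-1/k}\,E_{k/2}\left[\|x\|^2\right]^{\frac12}E\left[\|\xi\|_*^2\right]^{\frac12}
\geq\frac n{2\pi kq}\int f^q\dd x .
\]
For $q\geq1$, we multiply by $E_{k/2}[\|x\|^2]^{(\lambda-1)/2}$, apply (\ref{eq:ME}), and
take the power $1/\lambda$. This is (\ref{eq:escort2}).

Equality in either relation requires equality in (\ref{eq:stam}), so the norm is then
Euclidean. Conversely, assume that the norm is Euclidean and let $\psi\propto G^{1/k}$. For
$q<1$ this function decays like $\|x\|^{-(2q-1)/(1-q)}$. It is square integrable when
$q>(n+2)/(n+4)$, and the other integrals are then finite. For $q\geq1$ they are always
finite. Since $\psi$ is a function of $\|x\|$, Parseval's identity gives equality in
(\ref{eq:stam}). Moreover, $\partial_r\psi$ is a negative multiple of $\|x\|\psi^{k/2}$,
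which gives equality in (\ref{eq:CR}). Finally, $f=G$ gives equality in (\ref{eq:ME}).
\end{proof}

The generalized $q$-Gaussians saturate the $q$-Cram\'er-Rao inequality for every norm
\cite{Bercher}. Theorem \ref{thm:escort} shows that the associated uncertainty relations
behave differently: they remain true for every norm, but they can be saturated only when
the unit ball is an ellipsoid.

\section{Conclusions}

We have compared the uncertainty principle for a norm and its dual with the Euclidean one,
at the level of the laws of the two norms. Every Euclidean relation between radial mean
values, with a non-decreasing cost for the momentum, holds for all norms with its
constant. For the moment inequalities and for the concentration problem, this identifies
the best constant valid for all norms and characterizes the Euclidean norms as the only
extremal ones. The same construction gives a radial Stam inequality, which restores for
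general norms the passage from Cram\'er-Rao inequalities to uncertainty relations.

Several questions are not settled here. We have not determined the optimal constants for a
given non-Euclidean norm, and the remainder (\ref{eq:moments}) is proved only for
$b\leq2$. The relation (\ref{eq:escort2}) is proved only for $q\geq1$; for $q<1$ its
Euclidean proof uses the whole gradient. Our method also leaves aside the relations of
\cite[Theorem 3]{Bercher} in which the momentum has an escort distribution. Finally, the
symmetry of the unit ball is essential in Lemma \ref{lem:L}. It would be interesting to
know whether Corollary \ref{cor:slepian} has an analogue for arbitrary convex bodies with
a suitable choice of the origin.

\end{document}
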